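# Anomalous Convergence Rates of the Convolutional Neural Tangent Kernel in the Large Depth Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou, Doucet and Rousseau (2019) proved that, on the Edge of Chaos, the normalized Neural Tangent Kernel (NTK) of a network of depth $L$ becomes trivial at the rate $\Theta(\log(L)/L)$. Their theorem covers convolutional networks under an assumption that reduces them to fully-connected ones. We determine the rate for padded inputs, for ReLU and Tanh, in every spatial dimension and for every amount of padding. In no dimension does the bound $O(\log(L)/L)$ hold uniformly in the padding. In low dimension the slowest rate is $L^{-\nu+o(1)}$, where $\nu$ solves an eigenvalue problem and is strictly smaller than scaling predicts. For one-dimensional Tanh networks, $1-2\nu$ is the Hausdorff dimension of the boundary of the zero set of super-Brownian motion, and numerically $\nu\approx0.388$. Two-dimensional Tanh networks attain $\Theta(1/\log L)$, the rate of the scaled ResNet of Hayou et al., without skip connections. In higher dimension we obtain an explicit infinite-depth kernel that is universal.

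## 1. Introduction

An infinitely wide network trained by gradient flow performs kernel regression with its NTK (Jacot et al., 2018). As the depth grows, this kernel usually loses the ability to tell near inputs from distant ones. The speed of that loss limits the depth at which the NTK regime is useful.

**Edge of Chaos.** The speed depends on the initialization (Poole et al., 2016; Schoenholz et al., 2017). Hayou et al. (2019) showed that it is exponential in the ordered and chaotic phases, and $\Theta(\log(L)/L)$ on the Edge of Chaos (EOC). The limit is trivial: for inputs of equal norm, every off-diagonal entry tends to the same fraction of the diagonal, $1/4$ for ReLU and $1/3$ for Tanh. To reach the slower rate $1/\log L$, they add skip connections and scale the $l$-th block by $1/\sqrt l$.

**Convolutional networks.** Their EOC theorem includes convolutional networks (CNNs), provided that the covariance of two input patches does not depend on their positions. Applied to an input and itself, this condition forces all its patches to be equal. It therefore leaves open what space does to the rate. We study inputs of a fixed size, padded to an $m$-dimensional grid of side $M$. The difference between two such inputs spreads into the padding, where it is small and the activation acts on it almost linearly.

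**Contributions.**

- Below a critical dimension, we find the exact exponent of the rate as a function of $L$ and $M$. It is given by the principal eigenvalue of a killed Ornstein–Uhlenbeck process (Theorem 1).
- At and above the critical dimension, we find the rate up to constant factors, uniformly in $L$ and $M$ (Theorem 2).
- Above the critical dimension, we compute a family of universal infinite-depth kernels. The constants $1/4$ and $1/3$ appear at one end of this family (Theorem 3).
- We show that the same rates govern the trained predictor (Proposition 1).

| Tanh | ReLU | Slowest rate over all paddings |
|---|---|---|
| $m=1$ | $m=1,2,3$ | $L^{-\nu+o(1)}$ |
| $m=2$ | $m=4$ | $\Theta(1/\log L)$ |
| $m\ge3$ | $m\ge5$ | $\Theta(1)$ |

*Table 1: Distance from the normalized NTK to the trivial kernels, on the EOC.*

**Related work.** Xiao et al. (2018, 2020) analysed deep CNNs of fixed spatial size and found that, with a dense readout, they behave like fully-connected networks. Terjék and González-Sánchez (2025) sharpened the fully-connected expansion for ReLU-type activations. Non-trivial infinite-depth kernels have been obtained by shrinking residual branches (Hayou et al., 2021), by adapting the activation to the depth (Martens et al., 2021), and at the endpoint of the EOC where the variance vanishes (Combette et al., 2026). Here the activation, the hyper-parameters and the variance are all fixed.

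Several ideas we use come from earlier work. Tamai et al. (2023) observed that correlations in a wide critical CNN follow a reaction–diffusion equation. Liang and Tran-Bach (2022) related correlation maps to branching processes. The critical dimension below is the classical one for critical branching systems (Dawson, 1977; Gorostiza and Wakolbinger, 1991) and for the heat equation with absorption (Gmira and Véron, 1984). The logarithmic loss of mass in that dimension is also known; see Lalley and Zheng (2011) for the planar lattice. The killed Ornstein–Uhlenbeck process is the tool of Mueller et al. (2017). To our knowledge, the resulting rates for the NTK, and their dependence on the size of the grid, are new.

## 2. Convolutional Networks and Neural Tangent Kernel

Let $G=(\mathbb Z/M\mathbb Z)^m$ and fix a filter half-width $k\ge1$. For $1\le l<L$ and $\alpha\in G$, let

$$y^l_{i,\alpha}(x)=\frac{\sigma_w}{\sqrt{n_{l-1}(2k+1)^m}}\sum_{j\le n_{l-1}}\ \sum_{e\in[-k:k]^m}w^l_{i,j,e}\,\phi\big(y^{l-1}_{j,\alpha+e}(x)\big)+\sigma_bb^l_i,$$

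where $\phi(y^0)$ stands for the input $x$. The last layer is dense:

$$y^L(x)=\frac{\sigma_w}{\sqrt{n_{L-1}M^m}}\sum_{j,\alpha}w^L_{j,\alpha}\,\phi\big(y^{L-1}_{j,\alpha}(x)\big)+\sigma_bb^L .$$

All parameters are independent standard Gaussians. We write $K^L$ for the NTK in the limit of infinitely many channels.

**Initialization.** The activation is ReLU with $(\sigma_b,\sigma_w)=(0,\sqrt2)$, or Tanh at any point of the EOC with $\sigma_b>0$. In both cases we fix $q>0$ such that, for $Z\sim\mathcal N(0,1)$,

$$q=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad \sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2=1 .$$

The correlation function is $f(c)=q^{-1}\big(\sigma_b^2+\sigma_w^2\mathbb E[\phi(\sqrt qZ)\phi(\sqrt qZ')]\big)$, where $Z,Z'$ are standard Gaussians with correlation $c$. Put $g(u)=1-f(1-u)$. Then $u-g(u)\sim au^{1+\beta}$ as $u\downarrow0$, with $a>0$ and

$$\beta=1\ \text{ for Tanh},\qquad \beta=1/2\ \text{ for ReLU}.$$

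The *critical dimension* is $2/\beta$.

**Assumption 1.** Let $n_0\ge2$. Pixels belong to $\mathcal P=\{\zeta\in[0,\infty)^{n_0}:\sigma_b^2+\sigma_w^2\|\zeta\|^2/n_0=q\}$. An input is an arbitrary element of $\mathcal P^\Lambda$, where $\Lambda=[0:M_0-1]^m$ is a fixed window. It is extended to $G$, for $M\ge M_0$, by a fixed padding pixel in $\mathcal P$.

After rescaling, this covers one-hot tokens and normalized colours. For two inputs, set

$$\omega(\alpha)=\frac{\sigma_w^2}{2n_0q}\|x_\alpha-x'_\alpha\|^2,\qquad \omega_*=1-\frac{\sigma_b^2}{q}.$$

The function $\omega$ vanishes outside $\Lambda$, and ranges over all of $[0,\omega_*]^\Lambda$ as the inputs vary. Let $P$ be the operator that averages a function over translations by $[-k:k]^m$.

**Lemma 1 (NTK recursion).** *Define functions on $G$ by $u_1=P\omega$, $\kappa_1=1-u_1$ and*

$$u_{l+1}=Pg(u_l),\qquad \kappa_{l+1}=P\big(g'(u_l)\kappa_l\big)+1-u_{l+1}.\tag{1}$$

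*Then $K^L(x,x')=qM^{-m}\sum_\alpha\kappa_L(\alpha)$. In particular, $K^L(x,x)=qL$.*

This is the standard convolutional recursion (Arora et al., 2019; Hayou et al., 2019, Lemma 2) restricted to equal positions. Under Assumption 1 every pre-activation has variance $q$. The correlation at position $\alpha$ is $1-u_l(\alpha)$, the derivative kernel is $f'(1-u_l)=g'(u_l)$, and the dense layer averages over positions.

## 3. Asymptotic Neural Tangent Kernel

### 3.1 Distance to the trivial regime

Fix $0<\epsilon\le\omega_*/8$, and let $B_\epsilon$ be the set of pairs of inputs with $\|\omega\|_1\ge\epsilon$. With $\tilde K^L=K^L/(qL)$, define

$$S_{L,M}=\sup_{B_\epsilon}\tilde K^L-\inf_{B_\epsilon}\tilde K^L,\qquad \rho_{L,M}=\frac{S_{L,M}}{\sup_{B_\epsilon}(1-\tilde K^L)}\ \ge\ S_{L,M}.$$

We have $S_{L,M}=2\min_\lambda\sup_{B_\epsilon}|\tilde K^L-\lambda|$. A lower bound on $S_{L,M}$ therefore applies to convergence towards any trivial kernel. The relative version $\rho_{L,M}$ is unchanged when the kernel is rescaled or shifted by a constant, and it controls the predictor.

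**Proposition 1 (Trained predictor).** *Let $\hat y(x)=K^L(x,\mathcal X)K^L(\mathcal X,\mathcal X)^{-1}\mathcal Z$, for $n$ training inputs $\mathcal X$ with labels $\mathcal Z$. Suppose that the training inputs and two test inputs $x,x'$ are pairwise in $B_\epsilon$. If $n\rho_{L,M}<1$, then*

$$|\hat y(x)-\hat y(x')|\le\frac{\sqrt n\,\|\mathcal Z\|\,\rho_{L,M}}{1-n\rho_{L,M}} .$$

*Conversely, for a fixed dataset with $n=2$ and two fixed test inputs, the left side satisfies the lower bounds on $\rho_{L,M}$ given in Theorems 1 and 2.*

Throughout, constants and $o(1)$ terms may depend on $\phi,\sigma_b,\sigma_w,m,k,M_0$ and $\epsilon$. **They never depend on $M$.**

### 3.2 Below the critical dimension: an anomalous exponent

Suppose $m\beta<2$. The equation

$$\partial_tF=\tfrac12\Delta F-F^{1+\beta}\tag{2}$$

then has a *very singular solution* $t^{-1/\beta}\Phi(\xi/\sqrt t)$, which starts from infinite mass at the origin (Fact 3). With $\gamma$ the standard Gaussian measure on $\mathbb R^m$, set

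$$\mu(b)=\inf_{\int\psi^2d\gamma=1}\int\Big(\tfrac12|\nabla\psi|^2+b\,\Phi^\beta\psi^2\Big)d\gamma,\qquad \nu=\mu(1+\beta)-\mu(1).$$

**Theorem 1 (Anomalous rate).** *Let $m\beta<2$. Then $0<\nu<1-m\beta/2$ and, as $L\to\infty$, uniformly in $M\ge M_0$,*

$$\rho_{L,M}=L^{-1+o(1)}\min(L,M^2)^{1-\nu}.$$

For bounded $M$ the exponent is $-1$, as in the fully-connected case. For all $M\ge\sqrt L$ the rate is $L^{-\nu+o(1)}$. This includes $M=M_0+2kL$, the size reached when no border pixel is ever discarded.

For Tanh with $m=1$, the function $2\Phi$ is the killing rate studied by Mueller et al. (2017). Thus $\mu(2)$ is their eigenvalue $\lambda_0$, while $\mu(1)=1/2$. The boundary of the zero set of one-dimensional super-Brownian motion has Hausdorff dimension $2-2\lambda_0$, almost surely on survival (Hughes and Perkins, 2018). The numerical estimate $\lambda_0\approx0.8882$, due to P. Zhu and reported there, gives $\nu=\lambda_0-1/2\approx0.388$.

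### 3.3 At and above the critical dimension

After $l$ layers, the difference between two inputs occupies about $N_l=\min(\sqrt l,M)^m$ positions. Define the *effective depth*

$$T_L=\sum_{l\le L}N_l^{-\beta}\asymp\begin{cases}LN_L^{-\beta},&m\beta<2,\\ \log(2L)+L/M^2,&m\beta=2,\\ 1+L/M^{m\beta},&m\beta>2,\end{cases}\tag{3}$$

where $\asymp$ denotes equality up to constant factors.

**Theorem 2 (Rate up to constants).** *Let $m\beta\ge2$. For all $L\ge4$ and $M\ge M_0$,*

$$\rho_{L,M}=\Theta(1/T_L).$$

Below the critical dimension, the same formula would predict the exponent $1-m\beta/2$ for large $M$. Theorem 1 shows that the true convergence is strictly slower, which is why we call $\nu$ anomalous.

**Corollary 1 (Slowest rate).** *Both $\sup_MS_{L,M}$ and $\sup_M\rho_{L,M}$ have the orders in Table 1. These are attained at $M^2\asymp L$ if $m\beta<2$, at $M^2\asymp L/\log L$ if $m\beta=2$, and at $M^{m\beta}\asymp L$ if $m\beta>2$.*

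In the last case the limit can be computed. Run (1) on $\mathbb Z^m$ and let $\mathcal C(x,x')=\lim_l\|u_l\|_1$.

**Theorem 3 (A universal infinite-depth kernel).** *Let $m\beta>2$. Then $\mathcal C(x,x')\asymp\|x-x'\|^2$. If $L\to\infty$ and $L/M^{m\beta}\to\tau\in(0,\infty)$, then uniformly over all pairs of inputs,*

$$\tilde K^L(x,x')\longrightarrow\frac1{2+1/\beta}\sum_{i=0}^{1+1/\beta}\big(1+a\beta\tau\,\mathcal C(x,x')^\beta\big)^{-i}.$$

*The limit is continuous and universal: its reproducing kernel Hilbert space is dense in $C(\mathcal P^\Lambda)$.*

As $\tau\to\infty$, the off-diagonal values tend to $1/3$ for Tanh and $1/4$ for ReLU.

## 4. Conclusion and Limitations

For padded inputs, the rate at which the convolutional NTK becomes trivial depends on the spatial dimension and on the regularity of the activation. Padded inputs fall outside the hypotheses of Hayou et al. (2019), so our results do not contradict their theorem. They show that it cannot be extended uniformly in the grid size, and they identify what replaces it.

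Theorem 1 determines the exponent but leaves a sub-polynomial factor open. The value $0.388$ is numerical; what we prove is its spectral characterization and the bounds $0<\nu<1/2$. We treat infinite width, normalized pixels and a dense readout. Pooling would require the kernel at unequal positions.

## 5. Proof techniques

**Reduction.** We differentiate the NTK with respect to $\omega$. The rate is then essentially the ratio of two masses, that of the linearization $h_l$ of $u_l$ and that of $u_l$ itself. Both functions diffuse and are absorbed, and $h_l$ is absorbed $1+\beta$ times as fast.

**Theorem 1.** Below the critical dimension, absorption changes the shape of $u_l$, which converges after rescaling to $\Phi$. In logarithmic time, the two masses are survival probabilities of an Ornstein–Uhlenbeck process killed at rates $\Phi^\beta$ and $(1+\beta)\Phi^\beta$. The process reacts to stronger killing by avoiding the origin, and this produces the anomaly.

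**Theorems 2 and 3.** Otherwise $u_l$ and $h_l$ have asymptotically the same shape. Hence $\|h_l\|_1/\|u_l\|_1^{1+\beta}$ is almost conserved.

## 6. Proofs

The Facts and Appendix Lemmas are given in the appendix. Let $\Omega=\{\omega\in[0,\omega_*]^\Lambda:\|\omega\|_1\ge\epsilon\}$ and $\underline\omega=\min_\Lambda\omega$. All estimates are uniform over $\Omega$. Define

$$h_1=P1_\Lambda,\qquad h_{l+1}=P\big(g'(u_l)h_l\big),$$

and set

$$U_l=\|u_l\|_1,\quad H_l=\|h_l\|_1,\quad \eta_l=\|u_l\|_\infty^\beta,\quad A_l=\|u_l^\beta\|_1,\quad A_l'=\|u_l^{\beta-1}h_l\|_1 .$$

We use $A'_l$ only when $\underline\omega>0$. In that case $u_l$ and $h_l$ have the same support, the sum defining $A_l'$ runs over that support, and $h_l$ is the derivative of $u_l$ in the direction $1_\Lambda$. Since $ug'(u)\le g(u)$, induction gives $h_l\le u_l/\underline\omega$.

### 6.1 Reduction to the correlations

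Let $v_l=l-\kappa_l$ and $V_L(\omega)=\sum_\alpha v_L(\alpha)$, so that $1-\tilde K^L=V_L/(LM^m)$. For $\underline\omega>0$, let $J_L$ be the derivative of $V_L$ in the direction $1_\Lambda$.

**Lemma 2.** *$V_L$ is nondecreasing in each coordinate of $\omega$. For $L\ge4$, with $\pi_l=\prod_{l<i<L}\|g'(u_i)\|_\infty\le1$,*

$$c\sum_{L/2\le l<L}lA_l\le V_L\le C\sum_{l\le L}lA_l,\qquad c\sum_{L/2\le l<L}lA'_l\le J_L\le C\sum_{l\le L}\pi_l\,lA'_l .$$

*Moreover, if $J_-\le J_L(\omega)\le\underline\omega^{\beta-1}J_+$ for all $\omega\in\Omega$ with $\underline\omega>0$, then*

$$\frac{cJ_-}{\max_\Omega V_L}\le\rho_{L,M}\le\frac{CJ_+}{\max_\Omega V_L}.\tag{4}$$

*Proof.* Let $j_l$ be the derivative of $v_l$ in the direction $1_\Lambda$. By (1), $v_1=u_1$, $j_1=h_1$, and

$$v_{l+1}=P\big(g'(u_l)v_l+l(1-g'(u_l))\big)+u_{l+1},$$

$$j_{l+1}=P\big(g'(u_l)j_l+|g''(u_l)|h_l\kappa_l\big)+h_{l+1}.$$

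All terms are nonnegative. The same holds for the derivative in any coordinate direction, which proves monotonicity.

By Fact 1 and Appendix Lemma 1, $g'(u_l)\ge e^{-C/l}$. Also $1-u_{l+1}\ge1-g(\omega_*)>0$. Hence (1) gives $cl\le\kappa_l\le l$ for $l\ge2$. Now sum the two recursions over $\alpha$, using $1-g'(u)\asymp u^\beta$, $|g''(u)|\asymp u^{\beta-1}$, $U_l\le A_l$ and $H_l\le A_l'$. Unrolling gives the upper bounds. It also gives the lower bounds, since $\prod_{L/2\le l<L}e^{-C/l}\ge c$.

For the lower bound in (4), integrate $J_L$ from $\frac12\omega_*1_\Lambda$ to $\omega_*1_\Lambda$. For the upper bound, join any $\omega\in\Omega$ to the maximizer by $\omega_t=(1-t)\omega+t\omega_*1_\Lambda\in\Omega$. The partial derivatives are nonnegative, so

$$\frac{d}{dt}V_L(\omega_t)\le J_L(\omega_t)\le(t\omega_*)^{\beta-1}J_+ .$$

This is integrable on $(0,1]$. ∎

### 6.2 Proof of Theorem 1

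The infimum defining $\mu(b)$ is attained at a positive function $\psi_b$ (Fact 4). Using $\psi_{1+\beta}$ as a test function for $\mu(1)$ gives $\nu>0$. Since $\Phi$ is not constant, neither is $\psi_1$. Using $\psi_1$ as a test function for $\mu(1+\beta)$ gives

$$\mu(1+\beta)\le(1+\beta)\mu(1)-\frac\beta2\int|\nabla\psi_1|^2d\gamma<(1+\beta)\mu(1).$$

Appendix Lemma 5 shows that $\mu(1)=1/\beta-m/2$. Hence $\nu<1-m\beta/2$.

Put $R_l=\min(l,M^2)^{1-\nu}/l$. Appendix Lemma 1 gives $\|u_l\|_\infty\le Cl^{-1/\beta}$. For $s=\lfloor l^{1-\delta}\rfloor$ it also gives $U_s\le Cl^{C\delta}U_l$ and $H_s\le Cl^{C\delta}H_l$, with $C$ independent of $\delta$. Insert these bounds and Appendix Lemma 5 into Appendix Lemma 2. Since $\delta$ is arbitrary, we obtain

$$lA_l=l^{o(1)}N_l,\qquad l^{o(1)}R_lN_l\le lA_l'\le\underline\omega^{\beta-1}l^{o(1)}R_lN_l .$$

The sequences $N_l$ and $lR_l$ are nondecreasing, and vary by bounded factors on $[L/2,L]$. Lemma 2 therefore gives

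$$V_L=L^{1+o(1)}N_L,\tag{5}$$

and allows $J_\pm=L^{1+o(1)}R_LN_L$. By (4), $\rho_{L,M}=L^{o(1)}R_L$. ∎

### 6.3 Proof of Theorem 2

Let $C_1$ be the constant in Fact 2(c). Apply Appendix Lemma 2 with $s=l$ when $l\ge C_1M^2$, and with $s=\lfloor l^{3/4}\rfloor$ otherwise. In both cases $T_s\asymp T_l$ by (3). Appendix Lemma 3 then yields

$$A_l\asymp\frac{N_l^{1-\beta}}{T_l},\qquad c\,\frac{N_l^{1-\beta}}{T_l^2}\le A_l'\le C\underline\omega^{\beta-1}\frac{N_l^{1-\beta}}{T_l^2}.$$

The sequences $N_l$ and $l/T_l$ are nondecreasing, and vary by bounded factors on $[L/2,L]$. By Lemma 2,

$$V_L\asymp L^2N_L^{1-\beta}/T_L,\qquad J_L\ge cL^2N_L^{1-\beta}/T_L^2.\tag{6}$$

In view of (4), it remains to prove that $\sum_{l\le L}\pi_l\,l/T_l^2\le CL^2/T_L^2$.

Up to $l_1=\min(L,\lceil C_1M^2\rceil)$, we have $T_l\asymp1$ or $T_l\asymp\log(2l)$. These terms contribute at most $Cl_1^2/T_{l_1}^2\le CL^2/T_L^2$.

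For $i\ge C_1M^2$, Appendix Lemma 1 and Fact 2(c) give

$$\min_Gu_i^\beta\ge cM^{-m\beta}/T_i=c\,(T_{i+1}-T_i)/T_i .$$

Thus $\|g'(u_i)\|_\infty\le(T_i/T_{i+1})^{b}$ for a constant $b\in(0,1)$, and $\pi_l\le C(T_l/T_L)^b$ for $l>l_1$. These terms contribute at most

$$CT_L^{-b}\sum_{l\le L}(l/T_l)^{2-b}\,l^{b-1}\le CL^2/T_L^2 .\qquad∎$$

### 6.4 Proofs of Corollary 1 and Proposition 1

The upper bounds in Corollary 1 follow from Theorems 1 and 2 and from $S_{L,M}\le\rho_{L,M}$. For the lower bounds, use $S_{L,M}=\rho_{L,M}\max_\Omega V_L/(LM^m)$. At the stated values of $M$, the factor $\max_\Omega V_L/(LM^m)$ is $L^{o(1)}$ by (5) when $m\beta<2$, and of order one by (6) otherwise. ∎

For Proposition 1, write $\rho=\rho_{L,M}$ and $d=\sup_{B_\epsilon}(qL-K^L)\le qL$. Then

$$K^L(\mathcal X,\mathcal X)=(qL-d)\mathbf 1\mathbf 1^\top+d(I+E),\qquad 0\le E_{ij}\le\rho .$$

The smallest eigenvalue of this matrix is at least $d(1-n\rho)$. Each entry of $K^L(x,\mathcal X)-K^L(x',\mathcal X)$ is at most $d\rho$ in absolute value. The inequality follows.

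For the converse, let $x,x_1,x_2,x'$ be constant on $\Lambda$, with pixels at angles $0,\pi/6,\pi/3,\pi/2$ in a coordinate plane. Give $x_1,x_2$ the labels $1,-1$. The label vector is an eigenvector of the kernel matrix, and therefore

$$\hat y(x)=-\hat y(x')=\frac{V_L(t_21_\Lambda)-V_L(t_11_\Lambda)}{V_L(t_11_\Lambda)},\qquad t_1=\Big(1-\frac{\sqrt3}2\Big)\omega_*\ge\epsilon,\quad t_2=\frac{\omega_*}2 .$$

This is at least $cJ_-/\max_\Omega V_L$, the lower bound used in both theorems. ∎

### 6.5 Proof of Theorem 3

The case $x=x'$ is immediate, so let $\omega\ne0$. Appendix Lemma 1 holds with constants independent of $\epsilon$, and gives $\eta_l\le\|P^l\omega\|_\infty^\beta\le CN_l^{-\beta}$.

On $\mathbb Z^m$ this bound is summable and $T_l$ is bounded. Hence $c\|\omega\|_1\le\mathcal C\le\|\omega\|_1$, and $U_s/\mathcal C\to1$ uniformly in $\omega$ as $s\to\infty$.

On the torus, $U_s$ equals its value on $\mathbb Z^m$ when $s$ is fixed and $M$ is large. Since $m\beta>2$, we can choose $l_0$ with $M^2=o(l_0)$ and $l_0=o(L)$. Then

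$$\sum_{s\le i\le2l_0}\eta_i\le C\big(s^{1-m\beta/2}+l_0/L\big).$$

It follows from (8) that $U_{l_0}=(1+o(1))\mathcal C$. By (8) and Fact 2(c), $u_{2l_0}=(1+o(1))\mathcal CM^{-m}$ at every position.

The recursion for $u_l$ preserves order, so we may compare it with spatially constant solutions. Put $z=a\beta\tau\mathcal C^\beta$, which is bounded above. Since $g(u)^{-\beta}-u^{-\beta}\to a\beta$ as $u\to0$, we get, uniformly for $2l_0\le l\le L$,

$$u_l^\beta=\frac{(1+o(1))\,z}{a\beta(L+zl)},\qquad g'(u_l)=1-(1+o(1))\frac{(1+1/\beta)z}{L+zl}.$$

Unroll the recursion for $\kappa_L$. The first $2l_0$ terms contribute $o(L)$, and the others form a Riemann sum:

$$\frac{\kappa_L(\alpha)}L\to\int_0^1\Big(\frac{1+zt}{1+z}\Big)^{1+1/\beta}dt=\frac1{2+1/\beta}\sum_{i=0}^{1+1/\beta}(1+z)^{-i}.$$

It remains to prove universality. On $\mathbb Z^m$ we have $U_l=\frac1{2q}\sum_\alpha\mathbb E\big(y^l_{1,\alpha}(x)-y^l_{1,\alpha}(x')\big)^2$ at infinite width. This kernel is conditionally negative definite, and so is its limit $\mathcal C$. By Schoenberg's theorem, $\mathcal C(x,x')=\|\Psi(x)-\Psi(x')\|^2$ for a map $\Psi$ into a Hilbert space. The map is bi-Lipschitz, so the space may be taken separable.

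A Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space is universal (Christmann and Steinwart, 2010, Theorem 2.2). Equivalently, $\iint e^{-t\mathcal C}d\chi\,d\chi>0$ for every $t>0$ and every nonzero finite signed measure $\chi$. Since $\beta\le1$, our limit is a nonconstant completely monotone function of $\mathcal C$. By Bernstein's theorem it is a mixture of the kernels $e^{-t\mathcal C}$ with positive weight on $t>0$. It therefore has the same property. ∎

## References

- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.
- Brezis, Peletier, Terman (1986). A very singular solution of the heat equation with absorption. *Arch. Rational Mech. Anal.*
- Christmann, Steinwart (2010). Universal kernels on non-standard input spaces. *NeurIPS*.
- Combette, Pustelnik, Venaille (2026). Correlation flow governs learning at criticality. arXiv:2608.08350.
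- Dawson (1977). The critical measure diffusion process. *Z. Wahrsch. Verw. Gebiete*.
- Gmira, Véron (1984). Large time behaviour of the solutions of a semilinear parabolic equation in $\mathbb R^N$. *J. Differential Equations*.
- Gorostiza, Wakolbinger (1991). Persistence criteria for a class of critical branching particle systems in continuous time. *Ann. Probab.*
- Hayou, Doucet, Rousseau (2019). Exact convergence rates of the Neural Tangent Kernel in the large depth limit. arXiv:1905.13654.
- Hayou, Clerico, He, Deligiannidis, Doucet, Rousseau (2021). Stable ResNet. *AISTATS*.
- Hughes, Perkins (2018). On the boundary of the zero set of super-Brownian motion and its local time. arXiv:1802.03681.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Kamin, Véron (1988). Existence and uniqueness of the very singular solution of the porous media equation with absorption. *J. Analyse Math.*
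- Komlós, Major, Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*.
- Lalley, Zheng (2011). Occupation statistics of critical branching random walks in two or higher dimensions. *Ann. Probab.*
- Lawler, Limic (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.
- Liang, Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Marcus, Véron (1999). Initial trace of positive solutions of some nonlinear parabolic equations. *Comm. Partial Differential Equations*.
- Martens et al. (2021). Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
- Mueller, Mytnik, Perkins (2017). On the boundary of the support of super-Brownian motion. *Ann. Probab.*
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
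- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein (2017). Deep information propagation. *ICLR*.
- Tamai, Okubo, Duy, Natori, Todo (2023). Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284.
- Terjék, González-Sánchez (2025). MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225.
- Xiao, Bahri, Sohl-Dickstein, Schoenholz, Pennington (2018). Dynamical isometry and a mean field theory of CNNs. *ICML*.
- Xiao, Pennington, Schoenholz (2020). Disentangling trainability and generalization in deep neural networks. *ICML*.

## Appendix A. Some facts

We write $M=\infty$ for $G=\mathbb Z^m$, and $|\alpha|$ for the sup-norm distance to the origin.

**Fact 1 (Correlation function).** On $(0,\omega_*]$ we have $e^{-Cu^\beta}\le g'(u)\le g(u)/u\le1$, and

$$-g''(u)\asymp u^{\beta-1},\qquad 1-g'(u)\asymp1-\frac{g(u)}u\asymp u^\beta,\qquad g(u)^{-\beta}-u^{-\beta}\asymp1 .$$

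Moreover,

$$g(u)/u=1-au^\beta+O(u^{2\beta}),\qquad g'(u)=1-a(1+\beta)u^\beta+O(u^{2\beta}),\tag{7}$$

so that $g(u)^{-\beta}-u^{-\beta}\to a\beta$ as $u\to0$.

For ReLU, $-g''(u)=1/\big(\pi\sqrt{u(2-u)}\big)$ and $g'(1)=1/2$. For Tanh, $f$ is smooth on $[-1,1]$, is not affine, and has nonnegative Taylor coefficients by Mehler's formula. Hence $f',f''>0$ on $[\sigma_b^2/q,1]$. In both cases the claims follow by integrating from $g(0)=0$, $g'(0)=1$.

**Fact 2 (Random walk).** Let $X_l$ be the walk on $G$ with transition operator $P$, started at $0$, and let $p_l$ be its law. Its coordinates are independent, with step variance $\sigma_k^2=k(k+1)/3$. The following hold uniformly in $M$.

(a) $\mathbb P(\max_{i\le l}|X_i|\ge r)\le Ce^{-cr^2/l}$.

(b) $\|p_l\|_\infty\le C/N_l$, $\ \|p_l^\beta\|_1\le CN_l^{1-\beta}$, and $\|p_l(\cdot-\alpha)-p_l\|_1\le C|\alpha|/\sqrt l$.

(c) $\|M^mp_l-1\|_\infty\le Ce^{-cl/M^2}$ for $l\ge M^2$. We fix $C_1\ge1$ such that $p_l\ge M^{-m}/2$ for $l\ge C_1M^2$.

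(d) Fix $\delta\in(0,1/2)$. There is $c_\delta>0$ such that, for large $l$, $0\le s\le l^{1-\delta}$ and $|\alpha|\le l^{1/2-\delta/4}$,

$$\tfrac12p_l-e^{-l^{c_\delta}}\le p_{l-s}(\cdot-\alpha)\le2p_l+e^{-l^{c_\delta}} .$$

Part (a) is Hoeffding's maximal inequality. Fourier inversion gives (c) and the first bound in (b). The second bound in (b) follows from (a) and Hölder's inequality on shells of width $\sqrt l$. The third follows from unimodality of each coordinate on $\mathbb Z$.

For (d), the local limit theorem (Lawler and Limic, 2010, Theorem 2.3.11) states that on $\mathbb Z^m$, for $|y|\le cn$, $p_n(y)$ is the Gaussian density times $\exp O(n^{-1/2}+|y|^3/n^2)$. Hence $p_{l-s}(y-\alpha)/p_l(y)\to1$ uniformly on $|y|\le l^{1/2+\delta/8}$. By (a), both laws give mass at most $Ce^{-cl^{\delta/4}}$ to the complement. Summing over periods gives (d) on the torus.

**Fact 3 (Very singular solution).** Let $m\beta<2$. Equation (2) has exactly one nonnegative classical solution on $(0,\infty)\times\mathbb R^m$ such that, as $t\downarrow0$:

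- $F(t,\cdot)\to0$ locally uniformly away from the origin;
- $\int_OF(t,\cdot)\to\infty$ for every neighbourhood $O$ of the origin.

It equals $t^{-1/\beta}\Phi(\xi/\sqrt t)$, where $\Phi$ is smooth, positive and vanishes at infinity. Existence is due to Brezis et al. (1986). For uniqueness see Marcus and Véron (1999, Theorem 3.5), and also Kamin and Véron (1988).

**Fact 4 (Killed Ornstein–Uhlenbeck process).** Let $W$ be a standard Brownian motion in $\mathbb R^m$. For fixed $b>0$,

$$\mathbb E\exp\Big(-b\int_1^L\Phi^\beta(W_t/\sqrt t)\,\frac{dt}t\Big)\asymp L^{-\mu(b)} .$$

Indeed, $e^{-s/2}W_{e^s}$ is a stationary Ornstein–Uhlenbeck process. By the Feynman–Kac formula, the left side is $\langle1,e^{-(\log L)\mathcal H}1\rangle_{L^2(\gamma)}$ with $\mathcal H=-\frac12\Delta+\frac12\xi\cdot\nabla+b\Phi^\beta$. This operator is self-adjoint with compact resolvent. Its lowest eigenvalue is $\mu(b)$, with a positive eigenfunction.

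## Appendix B. Technical lemmas

### B.1 Bounds in every dimension

**Appendix Lemma 1.** *For every $M\le\infty$ and $\omega\neq0$, we have $\eta_l\le C/l$ and $u_l\ge cT_l^{-1/\beta}P^l\omega$. For $z\in\{u,h\}$ and $1\le s\le l$,*

$$\exp\Big(-C\sum_{s\le i<l}\eta_i\Big)P^{l-s}z_s\le z_l\le P^{l-s}z_s .\tag{8}$$

*The exponential factor is at least $c(s/l)^C$. The constants do not depend on $\epsilon$.*

*Proof.* We have $\|u_{l+1}\|_\infty\le g(\|u_l\|_\infty)$, so $\eta_{l+1}^{-1}\ge\eta_l^{-1}+c$ by Fact 1. The first inequalities of Fact 1 give (8).

Let $b_l=\|P^l\omega\|_\infty\le C/N_l$, and define $t_1=1$ and $t_{l+1}=g(t_lb_l)/b_l$. By concavity, $g(t_lP^l\omega)\ge t_{l+1}P^l\omega$. Induction then gives $u_l\ge t_lP^l\omega$. Finally $t_{l+1}^{-\beta}\le t_l^{-\beta}+Cb_l^\beta$ by Fact 1, so $t_l^{-\beta}\le CT_l$. ∎

**Appendix Lemma 2.** *We have $A_l\ge\|u_l\|_\infty^{\beta-1}U_l$ and $A_l'\ge\|u_l\|_\infty^{\beta-1}H_l$. For fixed $\delta\in(0,1/2)$ and $s=\lfloor l^{1-\delta}\rfloor$,*

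$$A_l\le C_\delta N_l^{1-\beta}U_s^\beta,\qquad A_l'\le C_\delta\,\underline\omega^{\beta-1}N_l^{1-\beta}T_l^{1/\beta-1}H_s .$$

*If $l\ge C_1M^2$, these upper bounds also hold with $s=l$.*

*Proof.* The lower bounds hold because $\beta\le1$. When $s=l\ge C_1M^2$, use Hölder's inequality for $A_l$, and $u_l\ge cT_l^{-1/\beta}M^{-m}$ for $A_l'$.

Now let $s=\lfloor l^{1-\delta}\rfloor$. The functions $u_l,h_l$ are supported on at most $Cl^m$ sites, and

$$u_l^{\beta-1}h_l\le\underline\omega^{\beta-1}h_l^\beta .\tag{9}$$

Also $U_s,H_s\ge cl^{-C}$ by (8). This settles bounded $l$, so let $l$ be large.

Both $u_s$ and $h_s$ are at most $P^s1_\Lambda$. By Fact 2(a), their mass outside radius $l^{1/2-\delta/4}$ is at most $Ce^{-cl^{\delta/2}}$. By (8) and Fact 2(d), with $e_l=Ce^{-l^{c}}$ for some $c=c(\delta)>0$,

$$u_l\le2U_sp_l+e_l,\qquad h_l\le2H_sp_l+e_l,\qquad P^l\omega\ge\tfrac\epsilon2p_l-e_l .$$

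On the set $\{p_l\ge\sqrt{e_l}\}$ the errors can be absorbed. There $cT_l^{-1/\beta}p_l\le u_l\le3U_sp_l$ and $h_l\le3H_sp_l$, and the bound on $\|p_l^\beta\|_1$ gives the claimed estimates. Outside this set, $u_l,h_l\le C\sqrt{e_l}$. By (9), those sites contribute less than any power of $l$ to $A_l$ and to $\underline\omega^{1-\beta}A_l'$. ∎

### B.2 At and above the critical dimension

**Appendix Lemma 3.** *If $m\beta\ge2$, then $U_l\asymp T_l^{-1/\beta}$, $\ \|u_l\|_\infty\le CT_l^{-1/\beta}/N_l$, and $H_l\asymp U_l/T_l$.*

*Proof.* **The mass of $u_l$.** The lower bound follows from Appendix Lemma 1. Jensen's inequality gives $U_{l+1}/M^m\le g(U_l/M^m)$, so $U_l^{-\beta}\ge clM^{-m\beta}$. Together with $U_l\le|\Lambda|$, this proves the upper bound when $m\beta>2$.

When $m\beta=2$ we also need $U_l^{-\beta}\ge c\log l$. We claim that, for $s\ge2$,

$$U_{s^4}^{-\beta}\ge\min\big(4U_s^{-\beta},\,c\log s\big).\tag{10}$$

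Suppose $U_{s^4}^{-\beta}<4U_s^{-\beta}$. Then $U_j\ge U_s/16$ for $j\le s^4$. Let $s^2\le j<s^4$. The function $u_s$ is supported within radius $Cs\le C\sqrt j$, and $u_j\le P^{j-s}u_s$. By Fact 2(a), there is a constant $C'$ such that $u_j$ has mass at most $U_s/32\le U_j/2$ outside radius $C'\sqrt j$. Hölder's inequality on that ball gives

$$U_j-U_{j+1}\ge c\sum_\alpha u_j(\alpha)^{1+\beta}\ge cU_j^{1+\beta}/j .$$

Hence $U_{j+1}^{-\beta}-U_j^{-\beta}\ge c/j$, and summing proves (10). Induction along $s=2^{4^i}$ gives $U_s^{-\beta}\ge c\log s$. Monotonicity extends this to all $l$.

The bound on $\|u_l\|_\infty$ now follows from (8) with $s=\lceil l/2\rceil$ and Fact 2(b).

**The mass of $h_l$.** Let $\bar u_l=u_l/U_l$, $\bar h_l=h_l/H_l$ and $d_l=\|\bar u_l-\bar h_l\|_1\le2$. By (7),

$$\log\frac{U_{l+1}}{U_l}=-a\sum_\alpha\bar u_lu_l^\beta+O(\eta_l^2),\qquad \log\frac{H_{l+1}}{H_l}=-a(1+\beta)\sum_\alpha\bar h_lu_l^\beta+O(\eta_l^2).$$

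The increments of $\log(H_l/U_l^{1+\beta})$ are therefore $O(\eta_ld_l+l^{-2})$. Since $H_1\asymp U_1\asymp1$, it suffices to prove $\sum_l\eta_ld_l\le C$. By (8), for $s\le l$,

$$d_l\le C\sum_{s\le i<l}\eta_i+\|P^{l-s}(\bar u_s-\bar h_s)\|_1 .\tag{11}$$

There are three cases.

- If $l>M^2$, take $s=l-\lfloor M\sqrt l/2\rfloor$. Since $\eta_i\le C/i$, (11) and Fact 2(c) give $d_l\le CM/\sqrt l$. These terms sum to at most $C\sum_{l>M^2}Ml^{-3/2}\le C$.
- If $l\le M^2$ and $m\beta>2$, then $\eta_l\le Cl^{-m\beta/2}$ is summable.
- If $l\le M^2$ and $m\beta=2$, then $\eta_i\le C/(i\log 2i)$ for $i\le l$. For large $l$ take $s=\lceil l/\log^3l\rceil$. The first term of (11) is $O(\log\log l/\log l)$. Both $\bar u_s$ and $\bar h_s$ are at most $Cs^CP^s1_\Lambda$. By Fact 2(a), all but $1/l$ of their mass lies within radius $C\sqrt{s\log l}\le C\sqrt l/\log l$. The last bound of Fact 2(b) then makes the second term $O(1/\log l)$. So $\eta_ld_l\le C\log\log l/(l\log^2l)$, which is summable. ∎

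### B.3 Below the critical dimension

The next lemma applies the usual rescaling method, with a barrier of Keller–Osserman type, to the lattice recursion.

**Appendix Lemma 4.** *Let $m\beta<2$ and $G=\mathbb Z^m$. Uniformly in $\omega\in\Omega$ and $\alpha\in G$,*

$$(al)^{1/\beta}u_l(\alpha)=\Phi\big(\alpha/(\sigma_k\sqrt l)\big)+o(1).$$

*Proof.* **A tail bound.** Let $r\ge M_0+2k$. Set $\psi(\alpha)=\omega_*$ for $\alpha_1\le r$, and $\psi(\alpha)=\omega_*(r/\alpha_1)^{2/\beta}$ otherwise. Clearly $Pg(\psi)\le\psi$ where $\alpha_1\le r$. Where $\alpha_1>r$, the symmetry of $P$, Taylor's formula and Fact 1 give

$$Pg(\psi)(\alpha)\le\psi(\alpha)\big(1+C\alpha_1^{-2}-cr^2\alpha_1^{-2}\big),$$

with $c,C$ independent of $r$. Fix $r$ large enough that $Pg(\psi)\le\psi$ everywhere. Since $u_1\le\psi$, we get $u_l\le\psi$ for all $l$. Repeating this for each coordinate and sign gives $u_l(\alpha)\le C|\alpha|^{-2/\beta}$.

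Let $|\alpha|\ge4r$. The process $u_{l-i}(\alpha+X_i)$, $0\le i<l$, is a submartingale. Stop it when $|X_i|\ge|\alpha|/2$. If it is never stopped, its final value is zero. Fact 2(a) therefore gives

$$u_l(\alpha)\le C|\alpha|^{-2/\beta}e^{-c|\alpha|^2/l}.\tag{12}$$

**Compactness.** For any sequence $\omega_n\in\Omega$, set

$$F_n(t,\xi)=(an)^{1/\beta}u_{\lceil nt\rceil}\big(\lfloor\sigma_k\sqrt n\,\xi\rfloor\big)\le Ct^{-1/\beta}.$$

By (8), $u_l=P^ju_{l-j}+O(jl^{-1-1/\beta})$ for $1\le j\le l/2$. Fact 2(b) then gives

$$|u_l(\alpha)-u_l(\alpha')|\le Cl^{-1/\beta}\big(j/l+|\alpha-\alpha'|/\sqrt j\big).$$

Taking $j$ to be a small multiple of $l$ shows that the $F_n$ are asymptotically equicontinuous in $\xi$ on $t\ge t_0>0$. The same expansion of $u_l$ then gives asymptotic equicontinuity in $t$. So every subsequence has a further subsequence converging locally uniformly on $t>0$ to a continuous function $F$.

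**Identification.** We have

$$u_l=P^{l-s}u_s-\sum_{s\le i<l}P^{l-i}\big(u_i-g(u_i)\big).$$

By (7) and the central limit theorem, for $0<t_0<t$,

$$F(t)=e^{(t-t_0)\Delta/2}F(t_0)-\int_{t_0}^te^{(t-t')\Delta/2}F(t')^{1+\beta}dt' .$$

Thus $F$ is a bounded mild solution of (2) on $t\ge t_0$, and hence a classical solution. By (12), $F(t,\xi)\le C|\xi|^{-2/\beta}e^{-c|\xi|^2/t}$. The lower bound of Appendix Lemma 1 gives

$$\int_{|\xi|\le\sqrt t}F(t,\xi)\,d\xi\ge ct^{m/2-1/\beta}\to\infty\qquad(t\downarrow0).$$

Fact 3 identifies $F$. Taking $t=1$ proves the lemma for bounded $\alpha/\sqrt l$, and (12) covers the remaining $\alpha$. ∎

**Appendix Lemma 5.** *Let $m\beta<2$. Then $\mu(1)=1/\beta-m/2$ and, uniformly in $M$,*

$$U_L=L^{-1/\beta+o(1)}N_L,\qquad H_L=L^{-1/\beta+o(1)}N_L\,\frac{\min(L,M^2)^{1-\nu}}{L}.$$

*Proof.* The lower bound on $U_L$ follows from Appendix Lemma 1 and (3). For the upper bound, use $u_L\le CL^{-1/\beta}$ within radius $\sqrt L\log L$. Outside that radius, use $u_L\le P^L\omega$ and Fact 2(a). This argument includes $M=\infty$.

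**The infinite lattice.** Unrolling the recursions gives

$$H_L=\sum_{\alpha\in\Lambda}\mathbb E\prod_{l=1}^{L-1}g'\big(u_l(\alpha+X_l)\big),\qquad U_L=\sum_{\alpha\in\Lambda}\omega(\alpha)\,\mathbb E\prod_{l=1}^{L-1}\frac{g(u_l)}{u_l}(\alpha+X_l).\tag{13}$$

By (7) and Appendix Lemma 4, the two products equal

$$\exp\Big(-b\sum_{l<L}\frac1l\,\Phi^\beta\Big(\frac{\alpha+X_l}{\sigma_k\sqrt l}\Big)+o(\log L)\Big),$$

uniformly over paths, with $b=1+\beta$ and $b=1$ respectively.

The theorem of Komlós et al. (1976), applied to each coordinate, couples $X$ with a Brownian motion $W$ so that

$$\mathbb P\Big(\max_{l\le L}|X_l-\sigma_kW_l|>C\log L+r\Big)\le Ce^{-cr}.$$

Outside an event of probability $O(e^{-c\log^2L})$, we therefore have $|X_{\lfloor t\rfloor}-\sigma_kW_t|\le C\log^2L$ for all $t\le L$. The function $\Phi^\beta$ is continuous and vanishes at infinity, and times $l\le\log^5L$ contribute only $O(\log\log L)$. So, outside that event, the sum above equals $\int_1^L\Phi^\beta(W_t/\sqrt t)\,dt/t+o(\log L)$. Fact 4 gives

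$$H_L=L^{-\mu(1+\beta)+o(1)},\qquad U_L=L^{-\mu(1)+o(1)}\qquad\text{on }\mathbb Z^m.\tag{14}$$

Comparing the two expressions for $U_L$ proves $\mu(1)=1/\beta-m/2$.

**The torus.** By passing to subsequences, it suffices to treat sequences $(L,M,\omega)$ along which $\min(L,M^2)=L^{\theta+o(1)}$, with $\theta\in[0,1]$. Fix a small $\delta>0$, with $\delta<\theta$ if $\theta>0$. Set $l_1=\lceil L^{\theta-\delta}\rceil$ and $l_2=\min(L,\lceil L^{\theta+\delta}\rceil)$.

*Up to $l_1$.* If $\theta=0$, then $l_1=1$ and $H_1=|\Lambda|$. Otherwise, lift $\omega$ and $u_l$ to periodic functions $\tilde\omega,\tilde u_l$ on $\mathbb Z^m$, and let $u_l^\infty$ be the solution for $M=\infty$. Since $g$ is nondecreasing and $1$-Lipschitz,

$$0\le\tilde u_l-u_l^\infty\le P^l(\tilde\omega-\omega).$$

For $l\le l_1$ and $|\alpha|\le M/2$, the right side is $O(e^{-cL^{\delta/2}})$ by Fact 2(a). The walk in (13) leaves this region before time $l_1$ with probability of the same order. As $g'$ is Hölder continuous, $H_{l_1}$ differs from its value on $\mathbb Z^m$ by less than any power of $L$. In both cases, by (14),

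$$H_{l_1}=L^{-\theta\mu(1+\beta)+O(\delta)+o(1)}.$$

*From $l_1$ to $l_2$.* By (8), $H_{l_2}/H_{l_1}=L^{O(\delta)+o(1)}$.

*After $l_2$.* Suppose $l_2<L$. Then $M^2=L^{\theta+o(1)}$, and $l_0=\lceil C_1M^2\rceil=o(l_2)$. By Appendix Lemma 1 and Fact 2(c), $cl_0^{-1/\beta}\le u_{l_0}\le\omega_*$ everywhere. By Fact 1, every orbit $z_{i+1}=g(z_i)$ in $(0,\omega_*]$ satisfies $z_i^{-\beta}=z_0^{-\beta}+(a\beta+o(1))i$ as $i\to\infty$, uniformly in $z_0$. Comparison with constant solutions gives $u_l^\beta=(1+o(1))/(a\beta l)$ everywhere for $l\ge l_2$. By (7),

$$H_L/H_{l_2}=(l_2/L)^{1+1/\beta}L^{o(1)}.$$

Multiplying the three estimates and letting $\delta\to0$ gives

$$\frac{\log H_L}{\log L}\to-\theta\mu(1+\beta)-(1-\theta)\Big(1+\frac1\beta\Big)=-\frac1\beta+\frac{m\theta}2+\theta(1-\nu)-1,$$

where we used $\mu(1+\beta)=\nu+1/\beta-m/2$. Since $N_L=L^{m\theta/2+o(1)}$, this is the claim. ∎
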